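# Blowfish k-Means: The Price of Approaching the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

A Blowfish policy that hides only small changes to a tuple should make clustering more accurate. We study how much more accurate, when a nearly optimal $k$-means solution is required. Suppose tuples lie in $[0,\Lambda]^d$ and the policy protects changes of $L_1$ length at most $\theta$. For $\epsilon\le1$, $2\le k\le2^d$ and $\Lambda\ge Cd^2\theta$, we show that the optimal worst-case expected excess cost is
$$\Theta\big(kd\,\Lambda\theta\log(\Lambda/\theta)/\epsilon\big).$$
If also $2\le d\le k$, the same formula holds for grid partition policies and $L_q$ thresholds, with $\theta$ the largest $L_1$ length of a protected change. If a factor $1+\alpha$ is tolerated, additive error $O(kd\,\theta^2\log^2(2nd/\alpha)/(\alpha\epsilon^2))$ is achievable on $n$ tuples, whatever the value of $\Lambda$. Under all the conditions above and for $\alpha\le c/d^2$, the better of our two mechanisms is optimal for the $L_1$ policy up to logarithmic factors. Both mechanisms are computationally inefficient. We also show that the sensitivity bound underlying the original Blowfish $k$-means mechanism is incorrect.

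## 1. Introduction

He, Machanavajjhala and Ding [9] introduced Blowfish privacy so that a data publisher could gain accuracy by protecting fewer secrets. Their first application was $k$-means clustering. They argued that if only changes of length $\theta$ are secret, the noise in each clustering step can be proportional to $\theta$ rather than to the diameter of the domain. Epasto et al. [4] later gave constant-factor approximation algorithms whose additive error scales with $\theta^2$.

A constant-factor guarantee says little when the loss due to privacy is smaller than the optimal cost, as one hopes it will be on a large dataset. We therefore ask what a policy buys when the approximation ratio is equal or close to 1. At ratio 1, the error turns out to be proportional to the width of the domain, and it decreases with $\theta$ only as $\theta\log(1/\theta)$.

Our contributions are as follows. The $k$-means lower bounds in this list assume $\epsilon\le1$, $2\le k\le2^d$ and $\Lambda\ge Cd^2\theta$.

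- We show that Lemma 6.1 of [9] fails because a tuple can cross a cluster boundary. For two centers, $d\ge2$ and $\epsilon\le(d-1)/16$, the distance, attribute and grid partition policies improve the worst-case error of cluster sums by at most a constant factor over differential privacy (Theorem 3.1).
- We determine the optimal excess cost, $\Theta(kd\Lambda\theta\log(\Lambda/\theta)/\epsilon)$, under the $L_1$ threshold policy. When $2\le d\le k$ we do the same for grid partitions and $L_q$ thresholds (Theorems 4.1 and 4.3). The lower bound rests on a dataset with $(\Lambda/\theta)^{\Omega(kd)}$ almost tied optimal clusterings, any one of which can be favored by a few short moves.
- We give a $(1+\alpha)$-approximate mechanism with additive error $kd\theta^2/(\alpha\epsilon^2)$, up to logarithms. For the $L_1$ policy with $2\le d\le k$ and $\alpha\le c/d^2$, we show that the optimal additive error is, up to logarithms,
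$$kd\cdot\frac{\theta}{\epsilon}\cdot\min\Big\{\frac{\theta}{\alpha\epsilon},\ \Lambda\Big\}$$
(Theorems 4.1, 5.1 and 5.2).

**Organization:** Section 2 fixes notation. Section 3 examines cluster sums and discusses earlier work. Sections 4 and 5 treat ratio 1 and ratio $1+\alpha$, and Section 6 concludes. The two longer proofs are in the appendix.

## 2. Notation

A dataset $D=(x_1,\dots,x_n)$ consists of $n$ tuples from $\mathcal T=[0,\Lambda]^d$. The size $n$ and the identifiers are public, and there are no other constraints. We write $\|\cdot\|$ for the Euclidean norm. The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants, and asymptotic notation hides only absolute constants.

**Definition 2.1 (Blowfish Privacy [9]).** Let $G$ be a graph on $\mathcal T$. Two datasets are neighbors if one is obtained from the other by moving one tuple along an edge of $G$. A mechanism $M$ is *$(\epsilon,G)$-private* if $\Pr[M(D)\in Y]\le e^\epsilon\Pr[M(D')\in Y]$ for all neighbors $D,D'$ and all events $Y$.

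The *reach* of $G$ is the supremum of the $L_1$ lengths of its edges. We take $0<\theta\le d\Lambda$ and consider the following graphs.

- $G^{L_1,\theta}$ joins points at $L_1$ distance at most $\theta$.
- $G^{\rm grid,\theta}$ joins points in the same half-open cell of the grid $(\theta/d)\mathbb Z^d$. This is a partition policy of reach $\theta$.
- $G^{\rm attr}$ joins points that differ in one coordinate. Its reach is $\Lambda$.

The $L_q$ threshold policy of radius $\theta d^{1/q-1}$ has reach $\theta$ and contains $G^{\rm grid,\theta}$, for every $1\le q\le\infty$.

**Definition 2.2 (Additive Error).** For a set $S\subset\mathbb R^d$ of at most $k$ centers, let $\mathrm{cost}(D,S)=\sum_i\min_{y\in S}\|x_i-y\|^2$, and let $\mathrm{OPT}(D)$ be its minimum. Define
$$\mathcal E_\alpha(G,n)=\inf_M\ \sup_{D\in\mathcal T^n}\ \big(\mathbb E\,\mathrm{cost}(D,M(D))-(1+\alpha)\mathrm{OPT}(D)\big),$$
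where $M$ ranges over $(\epsilon,G)$-private mechanisms that output at most $k$ centers. Let $\mathcal E_\alpha(G)=\sup_n\mathcal E_\alpha(G,n)$. We call $\mathcal E_0(G)$ the *optimal excess cost*.

We use adaptive sequential composition and the Laplace mechanism [9, Theorems 4.1 and 5.1], together with the exponential mechanism [10] in the following form.

**Lemma 2.1.** *Let $\pi$ be a distribution on a countable set. Let $f(D,y)$ be bounded below and change by at most $\Delta$ between neighbors. Sampling $Y$ with probability proportional to $\pi(y)e^{-\epsilon f(D,y)/2\Delta}$ is $(\epsilon,G)$-private, and for every $y$,*
$$\mathbb E f(D,Y)\le f(D,y)+\frac{2\Delta}{\epsilon}\ln\frac1{\pi(y)}.$$

*Proof.* Between neighbors, each weight and the normalizer $Z$ change by a factor of at most $e^{\epsilon/2}$. For the error, $\frac{\epsilon}{2\Delta}\mathbb Ef(D,Y)+\mathrm{KL}(Y\|\pi)=-\ln Z$. The divergence is nonnegative, and $Z$ is at least the weight of $y$. ∎

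## 3. Cluster Sums

### 3.1 Sensitivity at a Boundary

Given public centers, the query $q_{sum}$ assigns every tuple to its nearest center and returns the sum of each cluster. The mechanism of [9] perturbs this query in each iteration. Lemma 6.1 there bounds its $L_1$ sensitivity by twice the reach of the policy. That bound holds if a moved tuple stays in its cluster. A tuple that crosses a boundary, however, carries its entire value from one sum to the other.

**Theorem 3.1.** *Let $d\ge2$ and $\epsilon\le(d-1)/16$, and let $G$ be $G^{L_1,\theta}$, $G^{\rm grid,\theta}$ or $G^{\rm attr}$. There are two centers and a size $n$ such that $q_{sum}$ has sensitivity at least $2(d-1)\Lambda$, and every $(\epsilon,G)$-private estimate of it has mean squared error $\Omega(d^3\Lambda^2/\epsilon^2)$ on some dataset.*

*Proof.* Take $0<a<a'<\theta/d$, and use the centers $(a,0,\dots,0)$ and $(a',0,\dots,0)$. For every $v\in\{0,\Lambda\}^{d-1}$, the points $(a,v)$ and $(a',v)$ are adjacent in $G$ and lie in different clusters. Taking $v=(\Lambda,\dots,\Lambda)$ gives the sensitivity bound.

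Let $m=\lfloor(d-1)/(16\epsilon)\rfloor$, and let $D$ contain $m$ copies of each $(a,v)$. Obtain $D_v$ by moving the copies of $(a,v)$ to $(a',v)$, so that the second sum is $m(a',v)$. Round the last $d-1$ coordinates of the estimate of this sum to $m\hat v$, with $\hat v\in\{0,\Lambda\}^{d-1}$.

Choose $v$ uniformly. On input $D$, Hoeffding's inequality shows that $\hat v$ differs from $v$ in at most $(d-1)/4$ coordinates with probability at most $e^{-(d-1)/8}$. On input $D_v$, this probability is therefore at most $e^{\epsilon m-(d-1)/8}\le e^{-1/16}$. Each wrong coordinate contributes squared error at least $(m\Lambda/2)^2$. ∎

Under ordinary differential privacy, the Laplace mechanism already has error at most $16d^3\Lambda^2/\epsilon^2$ on this query. We therefore turn from the sums to the clustering objective itself.

### 3.2 Relation to Other Results

**Distance-based privacy [4]:** The closest work is that of Epasto et al., who use a Euclidean threshold $\rho$ and $(\epsilon,\delta)$-privacy. Their algorithm has a constant ratio and additive error $\rho^2$ times a polynomial in $k$, $d$, $1/\epsilon$ and logarithmic terms. Unlike our mechanisms, it runs in polynomial time. Our results concern ratios at or near 1 and pure privacy.

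**Differentially private clustering:** Ghazi et al. [6] match non-private approximation ratios up to a factor $1+\alpha$, with additive error proportional to the squared diameter. Lower bounds are known from packing and fingerprinting arguments [3, 7, 11]. They hold even when a constant ratio is allowed. By Theorem 5.1, an argument with that property cannot force polynomial dependence on $\Lambda$ under a threshold policy, on datasets of polynomial size.

**Related techniques:** Our first mechanism combines two known ideas. One is to repeat the exponential mechanism on shrinking regions, as in private convex optimization [5]. The other is to score a partial solution by its best completion [2]. Our lower bound ends with the change of measure used in packing arguments [8]. Its datasets are a discrete version of the degenerate case of Pollard's second-order expansion of the $k$-means cost [12], in which mass on a boundary cancels the curvature. Near ties also underlie the statistical lower bound of [1].

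## 4. Clustering without Approximation

### 4.1 Refinement Mechanism

A single exponential mechanism over a fine grid has error that grows with $\log n$. We avoid this by choosing the binary digits of the centers in stages.

View a solution as a point of $[0,\Lambda]^{kd}$. A *cell of level $j$* is a closed dyadic subcube of side $\Lambda2^{-j}$. For a cell $X$, let $F(D,X)=\min_{S\in X}\mathrm{cost}(D,S)$, and fix a point $S_X\in X$. Put $j_0=\lceil\log_2(2d\Lambda/\theta)\rceil$. Each selection below uses Lemma 2.1 with a uniform prior.

1. Select a cell $X$ of level $j_0$, with score $F(D,X)$ and budget $\epsilon/2$.
2. For $i=0,1,\dots$, replace $X$ by one of its $2^{kd}$ children $X'$, with score $F(D,X')-\mathrm{cost}(D,S_X)$ and budget $\epsilon/(4(i+1)^2)$.
3. Stop at the first level $j\ge j_0$ with $2nd\Lambda^22^{-j}\le\Lambda\theta/\epsilon$, and output $S_X$.

**Theorem 4.1.** *For every graph $G$ of reach at most $\theta$, and all $k$, $d$ and $\epsilon$,*
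$$\mathcal E_0(G)=O\big(kd\,\Lambda\theta\log(2d\Lambda/\theta)/\epsilon\big).$$

*Proof.* The budgets sum to less than $\epsilon$. On $\mathcal T\times\mathcal T$, the function $\|x-y\|^2$ is $2\Lambda$-Lipschitz in each argument for the $L_1$ norm. So the first score has sensitivity at most $2\Lambda\theta$. After step 1, $\mathbb EF(D,X)\le\mathrm{OPT}(D)+O(kd\,j_0\Lambda\theta/\epsilon)$.

Now let $X$ have level $j=j_0+i$, and let $S\in X$. Every tuple contributes at most $2d\Lambda^22^{-j}$ in absolute value to $\mathrm{cost}(D,S)-\mathrm{cost}(D,S_X)$. The score in round $i$ is a minimum of such differences, so its sensitivity is at most $4d\Lambda^22^{-j}\le2\Lambda\theta2^{-i}$.

Some child satisfies $F(D,X')=F(D,X)$. Round $i$ therefore increases $\mathbb EF$ by $O((i+1)^22^{-i}kd\Lambda\theta/\epsilon)$, and these terms sum to $O(kd\Lambda\theta/\epsilon)$. Step 3 loses at most $\Lambda\theta/\epsilon$. ∎

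### 4.2 Tied Datasets

**Example 4.1.** Take $d=1$ and $k=2$. Place heavy groups of tuples at $\pm R/2$, and light groups at spacing $\tau$ near $0$. Moving the cluster boundary past a light group pulls both means, and hence their midpoint, in the same direction. At a critical weight of the heavy groups the midpoint moves by about $\tau$, so all the gaps between light groups are almost equally good places to cut. Widening one gap breaks the tie, and each moved tuple gains order $R\tau$. A private mechanism cannot find this gap among $Q$ candidates unless about $(\log Q)/\epsilon$ tuples were moved.

To obtain the factor $kd$, we let each center take part in many such ties at once. An orthogonality condition keeps the ties from interacting.

**Definition 4.1 (Gadget).** A gadget with parameters $R,\tau>0$ and $L\ge R/2$ consists of points called *anchors* and $h\ge1$ *probes*. Probe $j$ has a point $p_j$ and a vector $u_j$, and is attached to two anchors $a_j^+,a_j^-$. We require:

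1. Distinct anchors are at distance at least $R$. Moreover $\|p_j-a_j^\pm\|=L$, and all other anchors are at distance at least $L+R/2$ from $p_j$.
2. For each anchor $a$, the vectors $p_j-a$ of the probes attached to $a$ are pairwise orthogonal.
3. $\|u_j\|=\tau$ and $\langle a_j^+-a_j^-,u_j\rangle=R\tau$.

**Example 4.2 (Two anchors).** Let $r\le d$ be a power of two, and let $(1,\omega_j)$, for $j=1,\dots,r$, be the rows of the Sylvester–Hadamard matrix. Pad all vectors with zeros to dimension $d$, and let $e_1$ be the first coordinate vector. Take anchors $a^\pm=\pm\frac R2e_1$, points $p_j=\frac R2(0,\omega_j)$, and $u_j=\tau e_1$. Condition 2 holds because $1+\langle\omega_j,\omega_l\rangle=0$ for $j\ne l$. Here $h=r$ and $L=R\sqrt r/2$.

**Example 4.3 (Bipartite).** Let $f_1,\dots,f_r,f_1',\dots,f_r'$ be orthonormal. The anchors are the $2r$ points $Rf_i$ and $Rf_l'$. For each pair $(i,l)$ there is a probe with
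$$p=R(f_i+f_l'),\qquad a^+=Rf_i,\qquad a^-=Rf_l',\qquad u=\tau f_i.$$
Condition 2 holds because $p-a^+=Rf_l'$ and $p-a^-=Rf_i$. The other anchors are at distance $\sqrt3R$ from $p$. Here $h=r^2$ and $L=R$.

We place copies of a gadget at well separated *sites*. Put $\varrho=\Lambda\sqrt d/200$. A ball of radius $\Lambda\sqrt d/17$ has volume at most $(\sqrt{2\pi e}\,\Lambda/17)^d<(\Lambda/4)^d$. Hence $[\Lambda/4,3\Lambda/4]^d$ contains $2^d$ points at pairwise distance at least $\Lambda\sqrt d/17$. For $k\le2^d$, we can thus choose $k$ sites in $[\Lambda/5,4\Lambda/5]^d$ at pairwise distance greater than $8\varrho$. By rounding, they may be taken on any grid $w\mathbb Z^d$ with $w\le\Lambda/100$.

Given a gadget with $m\le k$ anchors, translate a copy of it to each of $\lfloor k/m\rfloor$ sites. Put a single anchor without probes at further sites until there are exactly $k$ anchors. Let $N=h\lfloor k/m\rfloor$ be the total number of probes.

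**Lemma 4.2.** *Let $t,g,Q$ be positive integers, and write $K=R/\tau$. Suppose that:*

- *before translation, the anchors and the segments $p_j+[-Q,Q]u_j$ lie in $[-\Lambda/200,\Lambda/200]^d$;*
- *after translation, for every half-integer $q\in(-Q,Q)$, the point $p_j+qu_j$ is joined to each of $p_j+(q\pm\frac14)u_j$ by a path of at most $g$ edges of $G$;*
- *$A=2tL^2/(R\tau)$ is an integer, $K\ge1000hQ^3$, and $Q\ge10e^{2tg\epsilon}$.*

*Then there is a distribution on datasets of size $n=kA+2tQN$, all satisfying $\mathrm{OPT}(D)\le8NtQL^2$, on which every $(\epsilon,G)$-private mechanism has*
$$\mathbb E\big[\mathrm{cost}(D,M(D))-\mathrm{OPT}(D)\big]\ge NtR\tau/8.$$

*Proof.* See Appendix A. ∎

In both gadgets, $A$ is an integer whenever $K$ is an even integer.

### 4.3 Applications

**Theorem 4.3.** *Let $\epsilon\le1$, $2\le k\le2^d$ and $\Lambda\ge Cd^2\theta$. Then*
$$\mathcal E_0(G)=\Theta\Big(\frac{kd\,\Lambda\theta}{\epsilon}\log\frac\Lambda\theta\Big)$$
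*in each of the following cases:*

*(a) $G=G^{L_1,\theta}$;*

*(b) $2\le d\le k$, and $G$ has reach at most $\theta$ and contains $G^{\rm grid,\theta}$.*

*The lower bound holds for some $n$ polynomial in $k$, $d$, $\Lambda/\theta$ and $1/\epsilon$.*

*Proof.* The upper bound is Theorem 4.1. For the lower bound we apply Lemma 4.2 with $g=1$.

(a) Use Example 4.2, with $r$ the largest power of two that is at most $d$. Let $\tau=4\theta$, and let $K$ be the largest even integer that is at most $10^{-4}\Lambda/\theta$. A move by $u_j/4$ changes one coordinate by $\theta$, so it is an edge.

(b) Put $w=\theta/d$ and take the sites in $w\mathbb Z^d$. Use Example 4.3, with $2r$ the largest power of two that is at most $d$, and with normalized Hadamard rows as the orthonormal vectors. Let $\tau=w\sqrt{2r}$, and let $K$ be the largest even integer that is at most $10^{-4}\Lambda/w$. Then $p_j\in w\mathbb Z^d$, and the nonzero coordinates of $u_j$ are $\pm w$. In those coordinates $p_j+qu_j$ is in the middle of a cell, so a move by $\pm u_j/4$ is an edge.

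In both cases the gadget fits in the required cube, $N=\Omega(kd)$ and $R\tau=\Omega(\Lambda\theta)$. Also
$$K/h=\Omega\big(\Lambda/(d\theta)\big)=\Omega\big(\sqrt{\Lambda/\theta}\big).$$
Take $Q=\lfloor(K/(1000h))^{1/3}\rfloor$ and $t=\lfloor\ln(Q/10)/(2\epsilon)\rfloor$. For large $C$ we have $t\ge1$ and $t=\Omega(\log(\Lambda/\theta)/\epsilon)$. Lemma 4.2 gives the claim. ∎

Case (b) includes the grid partition itself and all $L_q$ thresholds. For the Euclidean threshold $\rho$, it applies with $\theta=\rho\sqrt d$.

## 5. Clustering with Approximation

### 5.1 Hybrid Mechanism

The factor $\Lambda$ comes from coordinates in which a tuple is far from its center. In such a coordinate, a noisy copy of the tuple already gives the cost to small relative error. We therefore use noisy values for distant coordinates and true values for nearby ones.

Let $b=\theta/\epsilon$, $\beta=\alpha/16$ and $\lambda=4b\ln(2nd)/\beta$.

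1. Form $\tilde D$ by adding independent Laplace noise of scale $2b$ to all $nd$ coordinates.
2. Put $\delta=\beta(\sqrt{\mathrm{OPT}(\tilde D)}+b)/(nd)$. Let $\pi$ be the distribution of $k$ independent centers of the form $\tilde x_i+\delta z$. Here $i$ is uniform, and $z\in\mathbb Z^d$ has independent coordinates with $\Pr[z_l=m]\propto(1+|m|)^{-2}$.
3. Apply Lemma 2.1 with prior $\pi$, budget $\epsilon/2$ and score $H(D,S)=\sum_i\min_{y\in S}\sum_l\phi(x_{il},\tilde x_{il},y_l)$, where
$$\phi(x,\tilde x,y)=\begin{cases}(\tilde x-y)^2&\text{if }|\tilde x-y|>\lambda,\\ \min\{(x-y)^2,\,4\lambda^2\}&\text{otherwise.}\end{cases}$$

**Theorem 5.1.** *For every graph $G$ of reach at most $\theta$, every $0<\alpha\le1$, and all $k,d,n,\epsilon$,*
$$\mathcal E_\alpha(G,n)=O\Big(\frac{kd\,\theta^2}{\alpha\epsilon^2}\,\log(2nd)\log\frac{2nd}\alpha\Big).$$

*Proof.* See Appendix B. ∎

### 5.2 Lower Bounds

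The bipartite gadget keeps the optimal cost small, so its lower bound survives a multiplicative allowance.

**Theorem 5.2.** *Let $\epsilon\le1$, $d\ge2$, $2\le k\le2^d$, $\Lambda\ge Cd^2\theta$ and $0<\alpha\le c/d^2$. For some $n=O(k/(\alpha\epsilon))$,*
$$\mathcal E_\alpha(G^{L_1,\theta},n)=\Omega\Big(k\min\{k,d\}\cdot\frac\theta\epsilon\cdot\min\Big\{\frac\theta{\alpha\epsilon},\Lambda\Big\}\Big).$$

*Proof.* Use Example 4.3 with coordinate vectors and $r=\lfloor\min\{k,d\}/2\rfloor$, so that $N\ge kr/4$. Let $K$ be the largest even integer that is at most $10^{-4}\min\{1/\alpha,\Lambda/\theta\}$. Set
$$g=\Big\lfloor\min\Big\{\frac1\epsilon,\frac{10^{-4}\Lambda}{K\theta}\Big\}\Big\rfloor,\qquad t=\Big\lfloor\frac1{g\epsilon}\Big\rfloor,\qquad\tau=4g\theta,\qquad Q=74.$$
Then $g,t\ge1$, $R\le4\cdot10^{-4}\Lambda$ and $10e^{2tg\epsilon}\le10e^2\le Q$. A move by $u_j/4$ takes $g$ edges. Our assumptions give $K\ge1000r^2Q^3$, so Lemma 4.2 applies.

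Since $L=R$, we have $\alpha\,\mathrm{OPT}(D)\le8\alpha QK\cdot NtR\tau\le NtR\tau/16$. Hence $\mathcal E_\alpha(G^{L_1,\theta},n)\ge NtR\tau/16$. Finally, $t\tau\ge2\theta/\epsilon$, $R=4Kg\theta=\Omega(\min\{\theta/(\alpha\epsilon),\Lambda\})$, and $n=2tKk+148tN=O(k/(\alpha\epsilon))$. ∎

For $k\ge d$, this matches the smaller of the bounds in Theorems 4.1 and 5.1 up to logarithmic factors. For comparison, we record what the standard argument with zero-cost datasets [3, 7] gives for these policies.

**Theorem 5.3.** *Let $\epsilon\le1$, $k\le2^d$ and $\alpha\ge0$. Then $\mathcal E_\alpha(G^{\rm attr})=\Omega(kd\Lambda^2/\epsilon)$. If $\Lambda\ge100\theta/\epsilon$, then also $\mathcal E_\alpha(G^{L_1,\theta},k)=\Omega(kd\theta^2/\epsilon^2)$.*

*Proof.* At each site $o$, place $m$ copies of $x_o=o+\gamma\sigma_o$, where the $\sigma_o\in\{\pm1\}^d$ are independent and uniform. For $G^{\rm attr}$ take $m=\lfloor1/\epsilon\rfloor$ and $\gamma=\Lambda/200$. For $G^{L_1,\theta}$ take $m=1$ and $\gamma=\theta\lfloor1/\epsilon\rfloor/2$. In both cases $\mathrm{OPT}=0$ and $\|x_o-o\|\le\varrho$.

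If exactly one output center is within $4\varrho$ of $o$, let $\hat x_o$ be its projection onto the ball of radius $\varrho$ about $o$. This is at least as close to $x_o$ as any output center. Otherwise let $\hat x_o=o$. A site with no such center costs at least $9m\varrho^2$, and there are at least as many of these as there are sites with several. So the cost is at least $m\sum_o\|x_o-\hat x_o\|^2$.

Flipping one sign takes at most $1/\epsilon$ edges. Each coordinate of $\hat x_o-o$ therefore fails to have the correct sign with probability at least $1/(1+e)$. The expected cost is at least $kdm\gamma^2/(1+e)$. ∎

In this range, Theorem 4.1 is thus within $O(\log2d)$ of optimal for the attribute policy. For the $L_1$ policy and constant $\alpha$, Theorem 5.1 is optimal up to logarithms.

## 6. Conclusions

For $\epsilon\le1$, $2\le k\le2^d$ and $\Lambda\ge Cd^2\theta$, we determined the optimal excess $k$-means cost under the $L_1$ threshold policy up to a constant factor. It grows with the width of the domain. Allowing a ratio $1+\alpha$ removes this dependence at the price of a factor $1/\alpha$ and logarithms.

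Several gaps remain. Our bounds for ratio $1+\alpha$ can differ polynomially when $k$ is much smaller than $d$, or when $\alpha$ lies between $1/d^2$ and a constant. A factor $\log d$ is open for the attribute policy. We also do not know how closely efficient mechanisms can approach these additive errors when given the ratios attainable without privacy.

## References

[1] P. Bartlett, T. Linder and G. Lugosi. The minimax distortion redundancy in empirical quantizer design. *IEEE Trans. Inf. Theory*, 1998.

[2] A. Beimel, S. Moran, K. Nissim and U. Stemmer. Private center points and learning of halfspaces. *COLT*, 2019.

[3] A. Chaturvedi, H. Nguyen and E. Xu. Differentially private $k$-means clustering via exponential mechanism and max cover. arXiv:2009.01220.

[4] A. Epasto, V. Mirrokni, S. Narayanan and P. Zhong. $k$-means clustering with distance-based privacy. *NeurIPS*, 2023.

[5] A. Ganesh, A. Thakurta and J. Upadhyay. Universality of Langevin diffusion for private optimization, with applications to sampling from Rashomon sets. *COLT*, 2023.

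[6] B. Ghazi, R. Kumar and P. Manurangsi. Differentially private clustering: tight approximation ratios. *NeurIPS*, 2020.

[7] A. Gupta, K. Ligett, F. McSherry, A. Roth and K. Talwar. Differentially private combinatorial optimization. *SODA*, 2010.

[8] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[9] X. He, A. Machanavajjhala and B. Ding. Blowfish privacy: tuning privacy-utility trade-offs using policies. *SIGMOD*, 2014. arXiv:1312.3913.

[10] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[11] N. Peter, E. Tsfadia and J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. arXiv:2307.07604.

[12] D. Pollard. A central limit theorem for $k$-means clustering. *Ann. Probab.*, 1982.

## Appendix A. Proof of Lemma 4.2

**The datasets.** The base dataset $D^\circ$ contains $A$ copies of each anchor. For each probe $j$ and each $q\in\{\pm\frac12,\dots,\pm(Q-\frac12)\}$, it also contains $t$ copies of $p_j+qu_j$. We call $q$ the *position* of these tuples. Each probe has $B=2tQ$ tuples.

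For $\sigma\in\{0,\dots,Q-1\}^N$, obtain $D^\sigma$ by moving, on each probe $j$, the tuples at positions $\sigma_j\pm\frac12$ to positions $\sigma_j\pm\frac34$. The hard distribution is $D^\sigma$ with $\sigma$ uniform.

In all these datasets every tuple is within $\varrho$ of its site, so in particular $R\le2\varrho$. Since $Q\tau\le R/1000$, every probe tuple is within $2L$ of its two anchors. Using the anchors as centers gives $\mathrm{OPT}\le4NBL^2=8NtQL^2$.

**Step 1: One center near each anchor.** Call a solution *regular* if it has exactly one center within $R/8$ of each of the $k$ anchors. We transform any $S$ into a regular solution, without looking at the data and without increasing its cost on any of our datasets.

A site *owns* the centers within $4\varrho$ of it. For each anchor that has a center within $R/8$, designate one such center. Let $\nu$ anchors have none, so that at most $\nu$ centers are undesignated. Call an occupied site *bad* if one of its anchors has no designated center, or if it owns an undesignated center. There are at most $2\nu$ bad sites. The new solution consists of the anchors of the bad sites and the designated centers of the other sites.

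At a site that is not bad, every tuple is within $2\varrho+R/8\le3\varrho$ of an owned center, and farther than $3\varrho$ from all other centers of $S$. Its cost does not increase. The bad sites previously cost at least $\nu AR^2/64=\nu tL^2K/32$. They now cost at most $2\nu\cdot hB\cdot4L^2=16\nu htQL^2$, which is no larger because $K\ge512hQ$.

We may therefore assume that the mechanism always outputs a regular solution. For such a solution, each anchor is nearest to its own center. By condition 1 and $2Q\tau<R/4$, each point of $p_j+[-Q,Q]u_j$ is nearest to the center of $a_j^+$ or of $a_j^-$.

**Step 2: The ties.** Give each probe tuple $i$ of $D^\circ$ a sign $s_i$. Assign it to the anchor $a(i)=a_j^{s_i}$, where $j$ is its probe, and assign the copies of each anchor to that anchor. Let $\mathrm{val}(s)$ be the cost of this partition when each part is served by its mean. Step 1 gives $\mathrm{OPT}(D^\circ)=\min_s\mathrm{val}(s)$. If $n_a$ is the size of the part of $a$ and $v_a=\sum_{i:a(i)=a}(x_i-a)$, then
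$$\mathrm{val}(s)=\sum_i\|x_i-a(i)\|^2-\sum_a\frac{\|v_a\|^2}{n_a}.\tag{1}$$
By conditions 1 and 3, the first sum is $W-R\tau\sum_is_iq_i$, where $q_i$ is the position of probe tuple $i$ and $W$ does not depend on $s$.

Let $m_j$ be the sum of the signs on probe $j$, so that $(B\pm m_j)/2$ of its tuples go to $a_j^\pm$. Define $\bar v_a$ like $v_a$, but with each tuple of probe $j$ replaced by $p_j$. Condition 2 gives
$$\sum_a\|\bar v_a\|^2=\frac{L^2}2\sum_j(B^2+m_j^2).$$
Let $\Phi(s)$ be expression (1) with $\|\bar v_a\|^2/A$ in place of $\|v_a\|^2/n_a$. Since $L^2/(2A)=R\tau/(4t)$, there is a constant $W'$ with
$$\Phi(s)=W'-R\tau\sum_j\Big(\sum_{i\text{ on }j}s_iq_i+\frac{m_j^2}{4t}\Big).$$

Fix a probe $j$ and put $y=-m_j/(2t)\in[-Q,Q]$. By convexity, $|q-y|\le\int_{q-1/2}^{q+1/2}|z-y|\,dz$. Hence
$$\sum_{i\text{ on }j}s_iq_i\ \le\ \sum_{i\text{ on }j}|q_i-y|+ym_j\ \le\ t(Q^2+y^2)+ym_j\ =\ tQ^2-\frac{m_j^2}{4t}.$$
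For the signs $s_i^\sigma=\mathrm{sign}(q_i-\sigma_j)$ we have $y=\sigma_j$, and both inequalities are equalities. So *every* $s^\sigma$ minimizes $\Phi$.

We next compare $\Phi$ with $\mathrm{val}$. Let $\Delta_a\le h$ be the number of probes attached to $a$. Then
$$\|\bar v_a\|\le\sqrt{\Delta_a}\,BL,\qquad\|v_a-\bar v_a\|\le\Delta_aBQ\tau,\qquad0\le n_a-A\le\Delta_aB.$$
Using $B/A=QR\tau/L^2\le1$ and $L\ge R/2$, we get
$$\begin{aligned}
\Big|\frac{\|v_a\|^2}{n_a}-\frac{\|\bar v_a\|^2}A\Big|
&\le\frac{2\|\bar v_a\|\,\|v_a-\bar v_a\|}A+\frac{\|v_a-\bar v_a\|^2}A+\frac{\|\bar v_a\|^2\Delta_aB}{A^2}\\
&\le(8+2+8)\,t\Delta_a^2Q^3\tau^2.
\end{aligned}$$
Since $\sum_a\Delta_a^2\le2hN$ and $K\ge1000hQ^3$, it follows that $|\mathrm{val}(s)-\Phi(s)|\le NtR\tau/16$ for all $s$. Therefore
$$\mathrm{val}(s^\sigma)\le\mathrm{OPT}(D^\circ)+NtR\tau/8\qquad\text{for every }\sigma.\tag{2}$$

**Step 3: The gain of the favored solution.** For any center $\mu$, the function $y\mapsto\|p_j+yu_j-\mu\|^2-y^2\tau^2$ is affine, with slope $2\langle p_j-\mu,u_j\rangle$. Passing from $D^\circ$ to $D^\sigma$ increases the sum of the terms $y^2\tau^2$ by exactly $\frac58t\tau^2$ on each probe.

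Keep the partition $s^\sigma$ and its means in $D^\circ$. The mean of the part of $a$ is within $2L\Delta_aB/A\le4hQ\tau\le R/8$ of $a$. Let $\mu_j^\pm$ be the means belonging to $a_j^\pm$. The moves on probe $j$ change the affine terms by
$$-\tfrac t2\langle\mu_j^+-\mu_j^-,u_j\rangle\le-\tfrac38tR\tau.$$
Together with (2), this gives
$$\mathrm{OPT}(D^\sigma)\le\mathrm{OPT}(D^\circ)+\tfrac58Nt\tau^2-\tfrac14NtR\tau.\tag{3}$$

**Step 4: The gain of a private solution.** Let $S$ be regular, with centers $c_j^\pm$ near $a_j^\pm$. On $[-Q,Q]$, the function $\psi_j(y)=\mathrm{dist}(p_j+yu_j,S)^2-y^2\tau^2$ is the minimum of two affine functions. It therefore equals an affine function minus $\frac\kappa2|y-y_0|$ for some real $y_0$, where
$$0<\kappa=2\langle c_j^+-c_j^-,u_j\rangle\le\tfrac52R\tau.$$
Define
$$\begin{aligned}
\Gamma_j(S,z)&=\psi_j(z+\tfrac12)+\psi_j(z-\tfrac12)-\psi_j(z+\tfrac34)-\psi_j(z-\tfrac34)\\
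&=\kappa\big(\max\{\tfrac34,|z-y_0|\}-\max\{\tfrac12,|z-y_0|\}\big).
\end{aligned}$$
This lies in $[0,\kappa/4]$ and is nonzero for at most two integers $z$. Hence
$$\sum_{z=0}^{Q-1}\Gamma_j(S,z)\le\tfrac54R\tau.\tag{4}$$
Since $\mathrm{cost}(D^\circ,S)\ge\mathrm{OPT}(D^\circ)$, we also have
$$\mathrm{cost}(D^\sigma,S)\ge\mathrm{OPT}(D^\circ)+\tfrac58Nt\tau^2-t\sum_j\Gamma_j(S,\sigma_j).\tag{5}$$

Let $D^{\sigma,j}$ be $D^\sigma$ with the moves on probe $j$ undone. It does not depend on $\sigma_j$, and it is connected to $D^\sigma$ by at most $2tg$ neighbor steps. As $\Gamma_j\ge0$, privacy and (4) give
$$\mathbb E\,\Gamma_j(M(D^\sigma),\sigma_j)\le e^{2tg\epsilon}\,\mathbb E\,\Gamma_j(M(D^{\sigma,j}),\sigma_j)\le e^{2tg\epsilon}\frac{5R\tau}{4Q}\le\frac{R\tau}8.$$
Subtracting (3) from (5) and taking expectations leaves at least $(\frac14-\frac18)NtR\tau$. ∎

## Appendix B. Proof of Theorem 5.1

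**Privacy.** The vector of all $nd$ coordinates has $L_1$ sensitivity at most $\theta$, so step 1 is $(\epsilon/2,G)$-private. Once $\tilde D$ is fixed, so is $\pi$, and $\phi$ is $4\lambda$-Lipschitz in its first argument. Thus $H$ has sensitivity at most $4\lambda\theta$. Lemma 2.1 and composition give $(\epsilon,G)$-privacy.

**The score approximates the cost.** Let $\eta=\tilde D-D\in\mathbb R^{nd}$, so that $\mathbb E\|\eta\|^2=8ndb^2$. Let $\zeta$ be the norm of the vector that keeps only the entries of $\eta$ exceeding $\beta\lambda=4b\ln(2nd)$ in absolute value. Integrating the Laplace tail gives
$$\mathbb E\zeta^2=nd\,(2nd)^{-2}\cdot O(b^2\ln^2(2nd))=O(b^2).$$

For a single coordinate with noise $e=\tilde x-x$, we claim that
$$\big|\,|x-y|-\sqrt\phi\,\big|\le\beta\sqrt\phi+|e|\cdot\mathbf 1[|e|>\beta\lambda].$$
If $|\tilde x-y|>\lambda$, the left side is at most $|e|$, and $\beta\lambda\le\beta\sqrt\phi$. Otherwise the left side is zero unless $|x-y|>2\lambda$. In that case $|e|>\lambda$, and the left side is at most $|e|-\lambda$. This proves the claim.

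Apply the triangle inequality for each fixed assignment of tuples to centers, and then minimize over assignments. For every $S$ we obtain
$$(1-\beta)\sqrt{H(D,S)}-\zeta\ \le\ \sqrt{\mathrm{cost}(D,S)}\ \le\ (1+\beta)\sqrt{H(D,S)}+\zeta.\tag{6}$$

**The prior contains a good solution.** Write $V=\mathrm{OPT}(\tilde D)$ and $\mathrm{OPT}=\mathrm{OPT}(D)$. The triangle inequality gives $|\sqrt V-\sqrt{\mathrm{OPT}}|\le\|\eta\|$.

Take an optimal solution for $D$, and replace any unused center by a copy of a used one. Each center is then within $\sqrt{\mathrm{OPT}}$ of some $x_i$, and so within $\sqrt V+2\|\eta\|$ of $\tilde x_i$. Round it to the nearest point $\tilde x_i+\delta z$, and call the resulting solution $S'$. Then
$$|z_l|\le\frac{nd}\beta\Big(1+\frac{2\|\eta\|}b\Big)+1.$$
Each center of $S'$ has prior probability at least $\frac1n\prod_l\frac13(1+|z_l|)^{-2}$. By Jensen's inequality,
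$$\mathbb E\ln(1/\pi(S'))=O\big(kd\log(2nd/\alpha)\big).$$
The rounding satisfies
$$\sqrt{\mathrm{cost}(D,S')}\le\sqrt{\mathrm{OPT}}+\delta\sqrt{nd}\le(1+\beta)\sqrt{\mathrm{OPT}}+\xi,$$
where $\xi=(\|\eta\|+b)/\sqrt{nd}$ and $\mathbb E\xi^2=O(b^2)$.

**Combining the bounds.** Let $S$ be the output. From (6) and $(u+v)^2\le(1+\beta)u^2+(1+1/\beta)v^2$, we get
$$\mathbb EH(D,S')\le\frac{(1+\beta)^3}{(1-\beta)^2}\mathrm{OPT}+O(b^2/\beta),$$
$$\mathbb E\,\mathrm{cost}(D,S)\le(1+\beta)^3\,\mathbb EH(D,S)+O(b^2/\beta).$$
Lemma 2.1, applied conditionally on $\tilde D$, gives
$$\mathbb EH(D,S)\le\mathbb EH(D,S')+16\lambda b\,\mathbb E\ln(1/\pi(S')).$$
Finally, $(1+\beta)^6(1-\beta)^{-2}\le1+\alpha$ and $\lambda b=O(b^2\log(2nd)/\alpha)$. Chaining the three inequalities proves the theorem. ∎
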